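\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\dd}{{\bf d}_1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diver}{div}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{A short existence proof for mean field games with control on the
acceleration and regularizing couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Achdou, Mannucci, Marchi and Tchou on
deterministic mean field games in which the players control their acceleration.
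The assumptions are theirs: quadratic costs for velocity and acceleration,
regularizing couplings bounded in $C^2$, and a compactly supported H\"older
initial density. The theorem states that the system has a weak solution with
bounded density, and that this density is transported by the optimal flow.

The proof rests on one observation, obtained by perturbing the running cost: the
measure carried by the optimal trajectories lies below every bounded nonnegative
supersolution of the continuity equation. This gives both the bound on the
density and uniqueness for the continuity equation. Neither vanishing viscosity
nor the superposition principle is needed.
\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang,
Malham\'e and Caines \cite{HMC}, model Nash equilibria among a continuum of small
players. This note is about deterministic games in which the state of a player is
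a position and a velocity, $z=(x,v)\in\R^{2N}$, and the control is the
acceleration. With $Q=\R^{2N}\times(0,T)$, the value function $u$ and the
distribution of states $m$ should satisfy
\begin{equation}\label{MFG}
\left\{
\begin{array}{rll}
(i)&-\partial_tu-v\cdot D_xu+\frac12|D_vu|^2=\frac12|v|^2+l(z)+F[m(t)](z)
 &\text{in }Q,\\[2pt]
(ii)&\partial_tm+v\cdot D_xm-\diver_v(m\,D_vu)=0&\text{in }Q,\\[2pt]
(iii)&m(0)=m_0,\qquad u(\cdot,T)=G[m(T)]&\text{in }\R^{2N}.
\end{array}\right.
\end{equation}
Achdou, Mannucci, Marchi and Tchou \cite[Theorem 2.1]{AMMT} proved, under the
assumptions (H) recalled below, that \eqref{MFG} has a solution in which $m$ is a
bounded function, and that $m$ is the image of $m_0$ by the flow of the drift
\[
b=(v,-D_vu).
\]
There are two obstacles.
\begin{enumerate}
\item The drift may be discontinuous, so one has to make sense of its flow and
relate it to the continuity equation.
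\item One has to show that the optimal trajectories do not concentrate the mass.
When the control is the velocity, the semi-concavity of $u$ yields a one-sided
Lipschitz bound on the drift, hence a Lipschitz inverse for the flow; see the
notes of Cardaliaguet on the lectures of Lions \cite[Section 4]{C}. This argument
does not apply to $b$, which involves only a part of the gradient of $u$.
\end{enumerate}

In \cite{AMMT}, the second obstacle is overcome by adding viscosity to both
equations. This requires parabolic regularity with unbounded coefficients, a
stochastic control representation, moment estimates for diffusions and a passage
to the limit. The limit is then identified with the image of $m_0$ through the
superposition principle \cite[Theorem 8.2.1]{AGS} and an optimal synthesis based
on nonsmooth calculus. Related strategies are used for other non-coercive
Hamiltonians in \cite{MMMT,MMT}. Cannarsa and Mendico \cite{CM} treat linear
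dynamics by applying Kakutani's theorem to measures on paths; see also \cite{GS}
for control-affine dynamics. That construction produces a curve of measures, and
does not by itself bound the density. For games with control on the velocity,
existence has also been obtained from numerical schemes, recently in \cite{CCS}.

Here we define $m$ from the start as the image of $m_0$ by the optimal
trajectories. To estimate it, we add a small toll $\eps\psi(z,t)\ge0$ to the
running cost, and call $w$ the resulting increase of the value function. To first
order in $\eps$, the mean increase $\int w(\cdot,0)\,dm_0$ is the total toll
$\eps\iint\psi\,dm\,dt$. On the other hand, the convexity of the Hamiltonian gives
$-\partial_tw-b\cdot Dw\le\eps\psi$. Using $w$ as a test function, we find that
$m\le\rho$ for every bounded supersolution $\rho\ge0$ of the continuity equation
(Proposition~\ref{comp}). By semi-concavity, $\rho=e^{\kappa t}\|m_0\|_\infty$ is a
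supersolution for a suitable $\kappa$, so $m$ is bounded. Taking for $\rho$ any
bounded solution, we get uniqueness. Beyond this, the proof of the theorem uses
only textbook tools, chiefly the theorems of Rademacher, Cauchy--Lipschitz, Ascoli
and Schauder.

Each ingredient has a history. Differentiating a minimum with respect to a
parameter is Danskin's argument \cite{D}, and Gangbo \cite{G} used such a
perturbation to identify an image measure in optimal transport. The convexity
inequality is the one behind the uniqueness proof of \cite{LL}. With
$\rho=e^{\kappa t}\|m_0\|_\infty$, our computation is a form of the $L^1$
stability estimate for semi-concave solutions of Lin and Tadmor \cite{LT}. For the
duality between Hamilton--Jacobi and continuity equations, see also
\cite{E,CGM,EZ}. What we propose is to combine these ideas so that they replace
the viscous approximation and the superposition principle. The facts on optimal
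control in Section~\ref{OC} are of a classical type \cite{CS,C} and have
counterparts in \cite{AMMT}; we give direct proofs of all of them. The fixed point
scheme is the usual one from \cite{C}.

Section~\ref{Ass} contains the hypotheses and the statements. Section~\ref{OC}
deals with the problem of a single player, and Section~\ref{CE} with the continuity
equation. The fixed point argument is in Section~\ref{Main}.

\section{Assumptions and main results}\label{Ass}

We write $D=(D_x,D_v)$ and $\|f\|_{C^2}=\sup(|f|+|Df|+|D^2f|)$, and we let
$C^2(\R^{2N})$ consist of the $C^2$ functions for which this norm is finite. The
set $\cP_1$ of probability measures on $\R^{2N}$ with finite first moment carries
the Monge--Kantorovich distance $\dd$. An absolutely continuous measure is
identified with its density. The hypotheses and the notion of solution are those
of \cite{AMMT}.

\paragraph{Assumptions (H)}
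\begin{itemize}
\item[(H1)] $F,G:\cP_1\times\R^{2N}\to\R$ are continuous.
\item[(H2)] $l\in C^2(\R^{2N})$.
\item[(H3)] $F$ is Lipschitz as a map from $\cP_1$ into $C^2(\R^{2N})$. For some
constant $C_0$ and all $m\in\cP_1$, one has $\|l\|_{C^2}\le C_0$ and
$\|F[m]\|_{C^2}+\|G[m]\|_{C^2}\le C_0$.
\item[(H4)] $m_0$ is a H\"older continuous probability density with compact
support.
\end{itemize}

\begin{definition}\label{defsol}
A solution of \eqref{MFG} is a pair $(u,m)$ which satisfies \eqref{MFG}-(iii) and
such that:
\begin{itemize}
\item[1)] $u$ is locally Lipschitz on $\R^{2N}\times[0,T]$, $m\in C([0,T];\cP_1)$,
each $m(t)$ has a density $m(\cdot,t)$, and $(z,t)\mapsto m(z,t)$ is bounded;
\item[2)] $u$ is a viscosity solution of \eqref{MFG}-(i);
\item[3)] $m$ is a distributional solution of \eqref{MFG}-(ii).
\end{itemize}
\end{definition}

The flow of $b$ is given by
\begin{equation}\label{flow}
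\xi'(s)=\eta(s),\qquad \eta'(s)=-D_vu(\xi(s),\eta(s),s),\qquad
(\xi(0),\eta(0))=z.
\end{equation}
A solution of \eqref{flow} is an absolutely continuous curve on $[0,T]$, starting
at $z$, such that for a.e.\ $s$ the function $u(\xi(s),\cdot,s)$ is differentiable
at $\eta(s)$ and both equations hold.

\begin{theorem}\label{main}
Assume {\rm(H)}. Then:
\begin{enumerate}
\item there exists a solution $(u,m)$ of \eqref{MFG};
\item for a.e.\ $z$, problem \eqref{flow} has exactly one solution
$t\mapsto\Phi_t(z)$, and $m(t)$ is the image measure $\Phi_t\#m_0$ for every
$t\in[0,T]$.
\end{enumerate}
\end{theorem}

The representation is not special to the solution that we construct.

\begin{proposition}\label{every}
Under {\rm(H)}, point 2 of Theorem~\ref{main} holds for every solution of
\eqref{MFG}.
\end{proposition}

For this complement, and only there, we quote a uniqueness theorem for viscosity
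solutions.

\section{The optimal control problem}\label{OC}

Set $M=2C_0+1$. We call a pair $(\ell,g)$ \emph{admissible} if $\ell$ and $D\ell$
are continuous on $\R^{2N}\times[0,T]$, $\|\ell(\cdot,t)\|_{C^2}\le M$ for all $t$,
and $\|g\|_{C^2}\le M$. Fix such a pair and let
\[
L(z,t)=\tfrac12|v|^2+\ell(z,t).
\]
The letter $C$ stands for constants depending only on $N$, $T$ and $M$. Thus
$L\ge-C$, $|DL|\le C(1+|z|)$ and $|D^2L|\le C$.

The trajectory $\gamma=(\xi,\eta)$ which starts from $z$ at time $t$ with control
$\alpha\in L^2(t,T;\R^N)$ is defined by $\xi'=\eta$, $\eta'=\alpha$,
$\gamma(t)=z$. It depends linearly on $(z,\alpha)$, and
$\|\gamma\|_\infty+\|\gamma'\|_2\le C(|z|+\|\alpha\|_2)$. The cost and the value
function are
\[
J_t(z,\alpha)=\int_t^T\Big(\tfrac12|\alpha|^2+L(\gamma,s)\Big)ds+g(\gamma(T)),
\qquad u(z,t)=\inf_\alpha J_t(z,\alpha).
\]
Concatenating controls gives the dynamic programming principle: for
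$t\le s\le T$,
\begin{equation}\label{DPP}
u(z,t)\le\int_t^s\Big(\tfrac12|\alpha|^2+L(\gamma,r)\Big)dr+u(\gamma(s),s).
\end{equation}
Moreover, $\alpha$ is optimal for $(z,t)$ if and only if equality holds in
\eqref{DPP} and the restriction of $\alpha$ to $[s,T]$ is optimal for
$(\gamma(s),s)$.

\begin{lemma}[Existence and stability]\label{stab}
\leavevmode
\begin{enumerate}
\item Every $(z,t)$ has an optimal trajectory, and every such trajectory satisfies
$\|\gamma\|_\infty\le C(1+|z|)$.
\item Let admissible pairs $(\ell_n,g_n)$ converge pointwise to $(\ell,g)$, let
$z_n\to z$, and let $\gamma_n$ be optimal for $(z_n,t)$ with the data
$(\ell_n,g_n)$. If $(z,t)$ has only one optimal trajectory $\gamma$ with the data
$(\ell,g)$, then $\gamma_n\to\gamma$ uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $J_t(z,\alpha)\ge\frac12\|\alpha\|_2^2-C$ and $J_t(z,0)\le C(1+|z|^2)$.
So any control that does at least as well as $0$ satisfies
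$\|\alpha\|_2\le C(1+|z|)$, which gives the bound on $\gamma$.

Let $J^n_t$ be the cost for $(\ell_n,g_n)$. If $z_n\to z$ and
$\alpha_n\rightharpoonup\alpha$ in $L^2$, the trajectories converge weakly in
$H^1$, hence uniformly. Since $\ell_n$ and $g_n$ are bounded by $M$ and
$M$-Lipschitz in $z$, all the terms of $J_t^n(z_n,\alpha_n)$ other than
$\frac12\|\alpha_n\|_2^2$ pass to the limit. Hence
$J_t(z,\alpha)\le\liminf J^n_t(z_n,\alpha_n)$. Applied to a minimizing sequence
with fixed data, this proves point 1. If each $\alpha_n$ is optimal for its own
problem, any weak cluster point $\alpha$ satisfies
$J_t(z,\alpha)\le\lim J_t^n(z_n,\beta)=J_t(z,\beta)$ for all $\beta$. So $\alpha$
is the control of $\gamma$, which proves point 2.
\end{proof}

\begin{lemma}[Optimality conditions]\label{opt}
Let $\alpha$ be optimal for $(z,t)$, with trajectory $\gamma$. Define the costate
$p=(p_x,p_v)$ on $[t,T]$ by
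\begin{equation}\label{adj}
p_x'=-D_xL(\gamma,s),\qquad p_v'=-p_x-D_vL(\gamma,s),\qquad p(T)=Dg(\gamma(T)).
\end{equation}
Then $\alpha=-p_v$; in particular $\alpha$ is continuous. For all $r,s\in[t,T]$ and
$h\in\R^{2N}$,
\begin{gather}
u(\gamma(s)+h,s)\le u(\gamma(s),s)+p(s)\cdot h+C|h|^2,\label{touch}\\
|\gamma(s)|+|\gamma'(s)|+|p(s)|\le C(1+|\gamma(r)|).\label{bound}
\end{gather}
\end{lemma}

\begin{proof}
Let $\zeta$ be the trajectory which starts from $h$ at time $t$ with control
$\beta$. By \eqref{adj}, $(p\cdot\zeta)'=p_v\cdot\beta-DL(\gamma,s)\cdot\zeta$.
Integrating this identity, and expanding $L$ and $g$ around $\gamma$, we get
\[
\Big|J_t(z+h,\alpha+\beta)-J_t(z,\alpha)-p(t)\cdot h
-\int_t^T(\alpha+p_v)\cdot\beta\,ds\Big|\le C\big(|h|^2+\|\beta\|_2^2\big).
\]
With $h=0$, optimality gives $\alpha=-p_v$. With $\beta=0$, we obtain \eqref{touch}
for $s=t$. Also, $|p(t)|\le C(1+|z|)$ by \eqref{adj} and Lemma~\ref{stab}. The
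restriction of $\gamma$ to $[s,T]$ is optimal and has the same costate, so
\eqref{touch} and $|p(s)|\le C(1+|\gamma(s)|)$ hold for every $s$. Thus
$|\gamma'|\le C(1+|\gamma|)$, and Gronwall's lemma, forward and backward in time,
gives \eqref{bound}.
\end{proof}

\begin{lemma}[The value function]\label{value}
The function $u$ is locally Lipschitz on $\R^{2N}\times[0,T]$ and is a viscosity
solution of
\begin{equation}\label{HJ}
-\partial_tu-v\cdot D_xu+\tfrac12|D_vu|^2=L\quad\text{in }Q,\qquad u(\cdot,T)=g.
\end{equation}
In particular, the equation holds a.e. Moreover, there is $\kappa=\kappa(N,T,M)$
such that $\Delta_vu(\cdot,t)\le\kappa$ in the sense of distributions, for every
$t$.
\end{lemma}

\begin{proof}
By \eqref{touch} and \eqref{bound},
$|u(z,t)-u(z',t)|\le C(1+|z|+|z'|)|z-z'|$. If $\gamma$ is optimal for $(z,t)$ and
$s>t$, then equality in \eqref{DPP} and \eqref{bound} give
\[
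|u(z,t)-u(z,s)|\le|u(z,t)-u(\gamma(s),s)|+|u(\gamma(s),s)-u(z,s)|
\le C(1+|z|^2)(s-t).
\]
Adding \eqref{touch} for $h$ and $-h$ gives
$u(z+h,t)+u(z-h,t)-2u(z,t)\le C|h|^2$, whence the bound on $\Delta_vu$.

For $\varphi\in C^1(Q)$, $(z,t)\in Q$ and $a\in\R^N$, consider
\[
E(a)=-\partial_t\varphi-v\cdot D_x\varphi-a\cdot D_v\varphi-\tfrac12|a|^2-L
\quad\text{at }(z,t),
\]
so that $\max E=-\partial_t\varphi-v\cdot D_x\varphi+\frac12|D_v\varphi|^2-L$. If
$u-\varphi$ has a local maximum at $(z,t)$, we use \eqref{DPP} with a constant
control $a$, divide by $s-t$ and let $s\downarrow t$. This gives $E(a)\le0$ for all
$a$. At a local minimum, equality in \eqref{DPP} for an optimal control $\alpha$,
which is continuous, gives $E(\alpha(t))\ge0$. So $u$ is a viscosity solution. As
such, it satisfies the equation wherever it is differentiable, that is a.e.\ by
Rademacher's theorem.
\end{proof}

Let $S$ be the set of those $z$ for which $(z,0)$ has only one optimal trajectory.
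We denote this trajectory by $t\mapsto\Phi_t(z)$. By Lemma~\ref{stab}, $\Phi$ is
continuous on $S\times[0,T]$.

\begin{lemma}[Optimal synthesis]\label{synth}
The complement of $S$ is Lebesgue negligible. For $z\in S$, the curve
$t\mapsto\Phi_t(z)$ is the unique solution of \eqref{flow}.
\end{lemma}

\begin{proof}
\emph{1. The set $S$ has full measure.} For a.e.\ $z$, the function $u(\cdot,0)$ is
differentiable at $z$. Then \eqref{touch} forces $p(0)=Du(z,0)$ for every optimal
trajectory $\gamma=(\xi,\eta)$. The equations $\xi'=\eta$, $\eta'=-p_v$ and
\eqref{adj} form a Lipschitz differential system for $(\gamma,p)$, whose initial
value is thus prescribed. Hence $z\in S$.

\emph{2. The optimal trajectory solves \eqref{flow}.} Let $z\in S$, $s<T$ and
$y=\Phi_s(z)$. By concatenation, $(y,s)$ has only one optimal trajectory, the
restriction of $\Phi_\cdot(z)$. Let $p$ be its costate, and let $p^h$ be the costate
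of some optimal trajectory for $(y+h,s)$. Lemma~\ref{stab} and \eqref{adj} show
that $p^h(s)\to p(s)$ as $h\to0$. By \eqref{touch}, used at $y+h$ and at $y$,
\[
p^h(s)\cdot h-C|h|^2\le u(y+h,s)-u(y,s)\le p(s)\cdot h+C|h|^2.
\]
So $Du(y,s)$ exists and equals $p(s)$, and the control at time $s$ is
$-p_v(s)=-D_vu(y,s)$.

\emph{3. Every solution $\gamma=(\xi,\eta)$ of \eqref{flow} is optimal.} The
function $f(s)=u(\gamma(s),s)$ is absolutely continuous. Fix $s<T$ at which $f$ and
$\gamma$ are differentiable and \eqref{flow} holds. Let $\bar\gamma$ be optimal for
$(\gamma(s),s)$. By Lemma~\ref{opt}, its control is continuous, and by
\eqref{touch} its value at time $s$ is $-D_vu(\gamma(s),s)=\eta'(s)$. Hence
$\bar\gamma(r)-\gamma(r)=o(r-s)$ as $r\downarrow s$. Since $u$ is locally Lipschitz
and \eqref{DPP} is an equality along $\bar\gamma$,
\[
f'(s)=\lim_{r\downarrow s}\frac{u(\bar\gamma(r),r)-u(\gamma(s),s)}{r-s}
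=-\tfrac12|\eta'(s)|^2-L(\gamma(s),s).
\]
This holds for a.e.\ $s$. Integrating, we find $\eta'\in L^2$ and
$u(z,0)=J_0(z,\eta')$.
\end{proof}

\section{The continuity equation}\label{CE}

Fix $\overline m\in C([0,T];\cP_1)$ and set
\begin{equation}\label{data}
\ell(z,t)=l(z)+F[\overline m(t)](z),\qquad g=G[\overline m(T)].
\end{equation}
By (H), this pair is admissible, and $\|\ell(\cdot,t)\|_{C^2}\le M-1$. Let $u$, $S$
and $\Phi$ be as in Section~\ref{OC}. The drift $b=(v,-D_vu)$ is locally bounded,
and we consider
\begin{equation}\label{cont}
\partial_tm+\diver(m\,b)=0\quad\text{in }Q,\qquad m(0)=m_0.
\end{equation}
Since $m_0$ is absolutely continuous, it is concentrated on $S$, and we may define
\begin{equation}\label{defm}
m(t)=\Phi_t\#m_0 .
\end{equation}
By \eqref{bound}, there is $R$, independent of $\overline m$, such that
$|\Phi_t(z)|+|\partial_t\Phi_t(z)|\le R$ for all $z\in S$ in the support of $m_0$.
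Therefore, for all $s,t\in[0,T]$,
\begin{equation}\label{compact}
\operatorname{supp}m(t)\subset\overline B_R,\qquad \dd(m(t),m(s))\le R|t-s|.
\end{equation}

\begin{theorem}\label{thm:cont}
Assume {\rm(H)}. The measures \eqref{defm} have densities, and
$\|m(t)\|_\infty\le e^{\kappa t}\|m_0\|_\infty$ for all $t$. Moreover, $m$ is the
unique distributional solution of \eqref{cont} in $C([0,T];\cP_1)$ with bounded
density.
\end{theorem}

Both the bound and the uniqueness follow from the comparison result of the next
subsection.

\subsection{Comparison with supersolutions}

Let $\cW$ be the set of Lipschitz functions $w\ge0$ on $\R^{2N}\times[0,T]$ which
have compact support and vanish at $t=T$.

\begin{definition}\label{defsuper}
A supersolution of \eqref{cont} is a bounded measurable function $\rho\ge0$ on
$\R^{2N}\times[0,T]$ such that $t\mapsto\int\phi\,\rho(\cdot,t)\,dz$ is continuous
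for each $\phi\in C_c^\infty(\R^{2N})$, and
\begin{equation}\label{super}
\int_{\R^{2N}}w(\cdot,0)\,dm_0\le-\iint_Q(\partial_tw+b\cdot Dw)\,\rho\,dz\,dt
\qquad\text{for all }w\in\cW.
\end{equation}
\end{definition}

\begin{proposition}\label{comp}
If $\rho$ is a supersolution, then $\Phi_t\#m_0\le\rho(\cdot,t)\,dz$ for all
$t\in[0,T]$.
\end{proposition}

\begin{proof}
Let $\psi\in C_c^\infty(Q)$, $\psi\ge0$. For small $\eps>0$, the pair
$(\ell+\eps\psi,g)$ is admissible. Call $u_\eps$ its value function, and set
$w_\eps=u_\eps-u$. Let $\gamma$ and $\gamma_\eps$ be optimal for $(z,t)$ in the
original and in the perturbed problem. Using each of them as a competitor in the
other problem, we get
\begin{equation}\label{sandwich}
\eps\int_t^T\psi(\gamma_\eps(s),s)\,ds\le w_\eps(z,t)
\le\eps\int_t^T\psi(\gamma(s),s)\,ds.
\end{equation}
By \eqref{bound}, $|z|\le C(1+|\gamma(s)|)$ for all $s$, so the right-hand side
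vanishes for large $|z|$, uniformly in $t$. Since $w_\eps$ is locally Lipschitz, it
follows that $w_\eps\in\cW$.

Subtracting the equations \eqref{HJ} for $u_\eps$ and $u$ gives
\[
-\partial_tw_\eps-b\cdot Dw_\eps=\eps\psi-\tfrac12|D_vw_\eps|^2\le\eps\psi
\qquad\text{a.e.\ in }Q.
\]
As $\rho\ge0$, we deduce from \eqref{super} that
\[
\int_{\R^{2N}}\frac{w_\eps(z,0)}{\eps}\,dm_0(z)\le\iint_Q\psi\rho\,dz\,dt.
\]
For $t=0$ and $z\in S$, Lemma~\ref{stab} shows that
$\gamma_\eps\to\Phi_\cdot(z)$ uniformly as $\eps\to0$. The first inequality in
\eqref{sandwich} and Fatou's lemma then yield
\[
\int_0^T\!\!\int_{\R^{2N}}\psi(\Phi_t(z),t)\,dm_0(z)\,dt\le\iint_Q\psi\rho\,dz\,dt.
\]
Finally, take $\psi(z,t)=\phi(z)\theta(t)$. Since $\theta\ge0$ is arbitrary,
continuity in time gives $\int\phi\circ\Phi_t\,dm_0\le\int\phi\,\rho(\cdot,t)\,dz$
for every $t$ and every nonnegative $\phi\in C_c^\infty(\R^{2N})$.
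\end{proof}

\subsection{Existence and uniqueness of a bounded solution}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
\emph{The bound.} Let $w\in\cW$. At each time, $\int v\cdot D_xw\,dz=0$. Testing
$\Delta_vu\le\kappa$ with mollifications of $w(\cdot,t)\ge0$, we obtain
\[
\int b\cdot Dw\,dz=-\int D_vu\cdot D_vw\,dz\le\kappa\int w\,dz .
\]
Hence
\[
-\iint_Q(\partial_tw+b\cdot Dw)\,e^{\kappa t}\,dz\,dt
\ge-\iint_Q\partial_t(e^{\kappa t}w)\,dz\,dt=\int w(z,0)\,dz.
\]
So $\rho=e^{\kappa t}\|m_0\|_\infty$ is a supersolution, and
Proposition~\ref{comp} gives the bound.

\emph{The equation.} Let $\varphi\in C_c^\infty(Q)$ and $z\in S$. By
Lemma~\ref{synth},
\[
0=\int_0^T\frac{d}{dt}\varphi(\Phi_t(z),t)\,dt
=\int_0^T(\partial_t\varphi+b\cdot D\varphi)(\Phi_t(z),t)\,dt.
\]
Integration with respect to $m_0$ gives
$\iint_Q(\partial_t\varphi+b\cdot D\varphi)\,m\,dz\,dt=0$.

\emph{Uniqueness.} Let $\mu\in C([0,T];\cP_1)$ be a solution of \eqref{cont} with
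bounded density, and let $w\in\cW$. Since $\mu$ and $b\mu$ are locally bounded,
mollification allows us to test the equation with $\theta(t)w$, for
$\theta\in C_c^\infty(0,T)$. Thus the continuous function
$t\mapsto\int w(\cdot,t)\,d\mu(t)$ has the weak derivative
$\int(\partial_tw+b\cdot Dw)\,\mu\,dz$. Integrating over $(0,T)$, we see that $\mu$
satisfies \eqref{super}, with equality. By Proposition~\ref{comp},
$m(t)\le\mu(t)$ for all $t$. Both are probability measures, so they coincide.
\end{proof}

\section{Proof of the main results}\label{Main}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\cC$ be the set of all $m\in C([0,T];\cP_1)$ that satisfy \eqref{compact}. It
is nonempty and convex, and it is compact by Ascoli's theorem. Its distance is
induced by a norm, by the Kantorovich--Rubinstein formula. For
$\overline m\in\cC$, let $\cT(\overline m)\in\cC$ be the curve \eqref{defm}.

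The map $\cT$ is continuous. Indeed, let $\overline m_n\to\overline m$ in $\cC$,
and let $S_n$ and $\Phi^n$ correspond to $\overline m_n$. By (H1), the data
\eqref{data} converge pointwise. By Lemma~\ref{stab},
$\Phi^n_t(z)\to\Phi_t(z)$ uniformly in $t$ for each $z$ in $S\cap\bigcap_nS_n$, a
set of full measure. By dominated convergence,
\[
\sup_t\dd\big(\cT(\overline m_n)(t),\cT(\overline m)(t)\big)
\le\int\sup_t|\Phi^n_t(z)-\Phi_t(z)|\,dm_0(z)\longrightarrow0.
\]
Schauder's theorem provides $m\in\cC$ with $\cT(m)=m$. Let $u$ be the value
function for $\overline m=m$. By Lemma~\ref{value} and Theorem~\ref{thm:cont},
$(u,m)$ is a solution of \eqref{MFG}. Point 2 follows from \eqref{defm} and
Lemma~\ref{synth}.
\end{proof}

For Proposition~\ref{every} we use, as in \cite{AMMT}, the following special case
of the comparison theorem of Da Lio and Ley \cite[Theorem 2.1]{DLL}: \emph{for the
data \eqref{data} and $0\le\tau<T$, problem \eqref{HJ} has at most one continuous
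viscosity solution on $\R^{2N}\times[\tau,T]$ whose absolute value is bounded by a
multiple of $1+|z|^2$.}

\begin{proof}[Proof of Proposition~\ref{every}]
Let $(U,m)$ be a solution of \eqref{MFG}, and let $u$ be the value function for
$\overline m=m$. If $U=u$, then Theorem~\ref{thm:cont} and Lemma~\ref{synth} give
the result. We know that $-C\le u\le C(1+|z|^2)$. By the theorem just quoted and by
continuity at $t=0$, it suffices to show that $U$ has at most quadratic growth on
$\R^{2N}\times[\tau,T]$ for each $\tau>0$.

Fix $t<s$ and a bounded control $\alpha$, and let $\gamma$ start from $z$ at time
$t$. For each $r$, the map $z\mapsto\gamma(r)$ preserves Lebesgue measure. So, for
a.e.\ $z$, the function $U$ is differentiable at $(\gamma(r),r)$ for a.e.\ $r$, and
\eqref{HJ} gives
\[
\frac{d}{dr}U(\gamma(r),r)=\tfrac12|D_vU|^2+\alpha\cdot D_vU-L
\ge-\tfrac12|\alpha|^2-L.
\]
Thus $U$ satisfies \eqref{DPP} for a.e.\ $z$, and then for all $z$ by continuity.
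The choice $\alpha=0$, $s=T$ gives $U\le C(1+|z|^2)$. Next, given $z=(x,v)$ and
$s\in[\tau,T]$, set
\[
\xi(r)=(3\theta^2-2\theta^3)\,x+s(\theta^3-\theta^2)\,v,\qquad\theta=r/s.
\]
The trajectory $(\xi,\xi')$ joins the origin at time $0$ to $z$ at time $s$, and
$|\xi'|+|\xi''|\le C_\tau|z|$ on $[0,s]$. Inequality \eqref{DPP} for $U$ along this
trajectory gives $U(z,s)\ge U(0,0)-C_\tau(1+|z|^2)$.
\end{proof}

\end{document}
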